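\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mes}{\mathcal{P}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\Rem}{\mathcal{D}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\yy}{\mathsf{y}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
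\DeclareMathOperator{\dv}{div}

\title{Finite mean field games: a sharp threshold for strong convergence\\ to a first order mean field game with $C^2$ data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article deals with the entropy penalized finite Mean Field Games (MFGs) which, by a theorem of Hadikhanloo and Silva, converge weakly and up to subsequences to a first order MFG. We keep their assumptions and suppose in addition that the Lagrangian is $C^2$ with positive definite Hessian, that the couplings have bounded and jointly continuous second order space derivatives, and that the initial distribution has a density. We show that the discrete densities are governed by the ratio $\lambda=\Delta x^2/(\epsilon\Delta t)$, where $\epsilon$ is the entropy parameter. If $\lambda$ stays bounded, $L^r$ bounds on the initial density are propagated uniformly. If $\lambda\to0$ then, along every weakly convergent subsequence, the densities converge in $L^1$, uniformly over the grid times, and the second order differences of the value functions converge outside a closed null set. The couplings need not be monotone and the solution may have shocks. Each of the two conditions on $\lambda$ is necessary for the corresponding statement on the densities to hold for all such data.
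\end{abstract}

\section{Introduction}

The theory of Mean Field Games (MFGs), which originates in the works of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC}, describes Nash equilibria of differential games with a continuum of identical players. When the dynamics is deterministic, one speaks of first order MFGs. An equilibrium can then be seen as a probability measure on optimal trajectories, or as a pair $(u,m)$ formed by the value function and the distribution of the players. Even for smooth data, $u$ may develop shocks, so that $m$ is transported by a discontinuous velocity field.

Hadikhanloo and Silva \cite{HS} approximate such games by games with finitely many states and times, in the sense of Gomes, Mohr and Souza \cite{GMS}. These {\it finite MFGs} depend on a time step $\Delta t_n$, a space step $\Delta x_n$ and an entropy parameter $\epsilon_n>0$, which makes best responses unique. The main theorem of \cite{HS}, recalled in Theorem \ref{thm:HS} below, concerns convex Lagrangians and $C^1$ nonlocal couplings. It states that if $\Delta x_n\ll\Delta t_n\ll1$ and $\epsilon_n\ll\Delta t_n/\log(1/\Delta x_n)$ then, up to subsequences, the laws of the trajectories converge narrowly to an equilibrium, the value functions converge locally uniformly and the distributions converge in the Wasserstein distance. The theorem has been extended to control-affine dynamics \cite{GS}, to costs with polynomial growth \cite{GSZ} and to state constraints \cite{GMiS}, with the same kind of convergence. This convergence says little about the density of players that the scheme computes, which could oscillate with an amplitude of order one or concentrate on sets of vanishing measure.

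The situation is similar for other approximations of first order MFGs with nonlocal couplings. For the semi-Lagrangian scheme of \cite{CS} in dimension one, and for the Lagrange-Galerkin scheme of \cite{CSZ} in any dimension (see also \cite{CCS}), uniform bounds in Lebesgue spaces are available, and they give weak compactness. Error estimates for a particle method are proved in \cite{MO} under displacement monotonicity. For the vanishing viscosity limit, Ciampa and Goffi \cite{CG} obtain Wasserstein estimates under monotonicity and a uniform $W^{2,\infty}$ bound on the value functions. In \cite[Section 3.1]{CG} they raise the question of the strong convergence of the densities, and they identify the convergence of the divergence of the drift as the obstacle. Lions and Seeger \cite{LS} meet a related difficulty for linear continuity equations with one-sided Lipschitz fields.

We make two contributions. The first one, Theorem \ref{thm:main}, strengthens each of the three convergences in \cite{HS}. We add to the assumptions of that paper that the Lagrangian is $C^2$ with positive definite Hessian, that the second order space derivatives of the couplings are bounded and jointly continuous, and that the initial distribution has a density $\rho_0$. Set
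$$
\lambda_n:=\frac{\Delta x_n^2}{\epsilon_n\,\Delta t_n}
$$
and consider any narrowly convergent subsequence. We prove that the trajectories converge in law for the $W^{1,\infty}$ norm, and that $L^r$ bounds on $\rho_0$ are propagated if $(\lambda_n)$ is bounded. If $\lambda_n\to0$, we prove that the densities converge strongly in $L^1$, and in $L^r$ when $\rho_0\in L^r$ with $r<\infty$, and that the second order differences of the value functions converge locally uniformly in an open set of full measure. The dimension and the time horizon are arbitrary, and we assume neither monotonicity nor the absence of shocks. We are not aware of a previous result in the literature giving strong convergence of the densities for a discretization of these games in this generality. We do not obtain a rate.

The second contribution shows that the conditions on $\lambda_n$ are optimal. Theorem \ref{thm:sharp} provides a single smooth example in which the densities fail to converge in $L^1$ whenever $\lambda_n\not\to0$, and are unbounded in every $L^r$, $r>1$, whenever $(\lambda_n)$ is unbounded. Thus, while the results recalled above only ask $\epsilon_n$ to be small, the approximation of the density also requires the {\it lower} bound $\epsilon_n\gg\Delta x_n^2/\Delta t_n$. We also show that strong convergence may fail without the regularity assumptions that we have added.

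Several of our tools come from earlier work. The entropy penalized dynamic programming operator and its semiconcavity properties were studied, with a continuous state variable, by Gomes and Valdinoci \cite{GV}. Proving convergence of derivatives near optimal trajectories without conjugate points is an idea from the theory of small noise limits of Fleming \cite{F}, and Soga \cite{S} used controlled random walks to obtain the convergence of first order differences. Here the main steps are a discrete Riccati equation for the Hessian of the value function and a two-sided estimate for the column sums of the transition kernel, which play the role of a discrete Jacobian.

The plan is the following. Section \ref{sec:prelim} presents the continuous and the finite games, together with the theorem of \cite{HS}. In Section \ref{sec:bounds} we establish the uniform estimates on the densities, and in Section \ref{sec:strong} we prove the main result. Section \ref{sec:sharp} contains the counterexamples.

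\section{The first order Mean Field Game problem and its finite approximation}\label{sec:prelim}

Let $T>0$, $\Gamma:=C([0,T];\R^d)$ and $e_t(\gamma):=\gamma(t)$. We write $\mes_1(\R^d)$ for the set of probability measures with finite first moment, endowed with the Wasserstein distance $d_1$. The symbols $D$ and $D^2$ without subscript denote derivatives with respect to the first variable, matrices carry the operator norm, and $\|\cdot\|_r$ is the norm of $L^r(\R^d)$.

The data are $q\in(1,\infty)$, $\ell:\R^d\to\R$, $f,g:\R^d\times\mes_1(\R^d)\to\R$ and $m_0\in\mes_1(\R^d)$. The value function associated with $m\in C([0,T];\mes_1(\R^d))$ is
\begin{equation}\label{eq:u}
u(x,t):=\inf\Big\{\int_t^T\big[\ell(\dot\gamma(s))+f(\gamma(s),m(s))\big]\dd s+g(\gamma(T),m(T))\;\Big|\;\gamma\in W^{1,q}([t,T];\R^d),\ \gamma(t)=x\Big\}.
\end{equation}

\begin{definition}
A measure $\xi^*\in\mes(\Gamma)$ is an MFG equilibrium if $m(t):=e_t\sharp\xi^*$ defines an element of $C([0,T];\mes_1(\R^d))$ with $m(0)=m_0$, and $\xi^*$-almost every $\gamma$ is optimal for $u(\gamma(0),0)$.
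\end{definition}

The assumptions on the data made in the main theorem of \cite{HS} are the following.\medskip\\
{\bf(H1)} There exist $C_0>0$ and a modulus of continuity $\omega_0$ such that:
\begin{itemize}
\item[(i)] $\ell$ is convex and $C_0^{-1}|\alpha|^q-C_0\le\ell(\alpha)\le C_0(1+|\alpha|^q)$ for all $\alpha\in\R^d$.
\item[(ii)] Each of the functions $\psi=f,g$ is continuous, is $C^1$ in $x$, and satisfies $|\psi|+|D\psi|\le C_0$ and
$|\psi(x,\mu)-\psi(x,\mu')|\le C_0(1+|x|^q)\,\omega_0(d_1(\mu,\mu'))$.
\item[(iii)] The support of $m_0$ is compact.
\end{itemize}
It is classical that, under {\bf(H1)}, the infimum in \eqref{eq:u} is attained and $u$ is continuous.

Given positive integers $N^t_n$, $N^s_n$ and a number $\epsilon_n>0$, set $\Delta t_n:=T/N_n^t$, $t_k:=k\Delta t_n$, $\Delta x_n:=1/N_n^s$ and
$$
\St_n:=\Delta x_n\Z^d\cap[-N_n^s,N_n^s]^d,\qquad E^n_x:=x+\Delta x_n[-\tfrac12,\tfrac12)^d .
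$$
We shall only use absolutely continuous initial measures, so the boundaries of the cells $E_x^n$ play no role. For $n$ large, the finite MFG consists in finding $(U_n,M_n)$ such that, for $x,y\in\St_n$ and $0\le k<N^t_n$,
\begin{equation}\label{eq:finite}
\begin{aligned}
&U_n(x,t_k)=\Delta t_nf(x,M_n(t_k))+\min_{\pi\in\mes(\St_n)}\sum_{y'\in\St_n}\pi(y')\Big[\Delta t_n\,\ell\Big(\frac{y'-x}{\Delta t_n}\Big)+U_n(y',t_{k+1})+\epsilon_n\log\pi(y')\Big],\\
&M_n(y,t_{k+1})=\sum_{x'\in\St_n}M_n(x',t_k)\hat P_n(x',y,t_k),\\
&M_n(x,0)=m_0(E_x^n),\qquad U_n(x,T)=g(x,M_n(T)),
\end{aligned}
\end{equation}
where $\hat P_n(x,\cdot,t_k)$ is the minimizer in the first line. This minimizer is proportional to the weights
$$
\exp\Big(-\frac1{\epsilon_n}\Big[\Delta t_n\,\ell\Big(\frac{y'-x}{\Delta t_n}\Big)+U_n(y',t_{k+1})\Big]\Big),
$$
and the minimum is $-\epsilon_n$ times the logarithm of their sum. System \eqref{eq:finite} has a solution (see \cite{GMS,HS}), and we choose an arbitrary one for each $n$. We call {\it finite chain} the Markov chain with kernels $\hat P_n$. Let $\xi_n\in\mes(\Gamma)$ be the law of its piecewise affine interpolation when the initial law is $M_n(0)$, and set $M_n(t):=e_t\sharp\xi_n$ for all $t\in[0,T]$. The parameters are required to satisfy\medskip\\
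{\bf(H2)} $\quad\Delta t_n\to0,\qquad \Delta x_n/\Delta t_n\to0,\qquad \epsilon_n\log(1/\Delta x_n)/\Delta t_n\to0$.

\begin{theorem}[Hadikhanloo and Silva {\cite[Section 4]{HS}}]\label{thm:HS}
Assume {\bf(H1)} and {\bf(H2)}. Then $(\xi_n)$ is relatively compact for the narrow topology and its limit points are MFG equilibria. If a subsequence converges to $\xi^*$, with associated $m$ and $u$, then along this subsequence $M_n\to m$ in $C([0,T];\mes_1(\R^d))$ and
$$
\max_k\sup_{x\in\St_n\cap Q}|U_n(x,t_k)-u(x,t_k)|\to0\quad\text{for every compact set }Q\subset\R^d.
$$
\end{theorem}

Our main object of study is the {\it discrete density}
$$
\rho_n(\cdot,t_k):=\Delta x_n^{-d}\sum_{x\in\St_n}M_n(x,t_k)\,\mathbf 1_{E_x^n}.
$$

\section{Uniform estimates for the finite MFG system}\label{sec:bounds}

In this section and in the next one we suppose that {\bf(H1)}, {\bf(H2)} and the following assumption hold.\medskip\\
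{\bf(H3)} (i) The function $\ell$ is $C^2$ and $D^2\ell(\alpha)$ is positive definite for every $\alpha\in\R^d$.\smallskip\\
(ii) Each of the functions $\psi=f,g$ is $C^2$ in $x$, and $|D^2\psi|\le C_0$.\smallskip\\
(iii) The measure $m_0$ has a density $\rho_0\in L^1(\R^d)$.\medskip

We often omit the index $n$ and write
$$
h:=\Delta t_n,\quad \delta:=\Delta x_n,\quad N:=N_n^t,\quad \G:=\delta\Z^d,\quad \tau:=\epsilon/h,\quad \sigma:=\sqrt{\epsilon h},\quad\text{so that}\quad\lambda=\delta^2/\sigma^2.
$$
Functions on $\G$ are identified with functions that are constant on the cells. All the estimates are meant for $n$ large, and $C$ denotes constants independent of $n$ and $k$.

We say that a quantity is {\it negligible} if it is $O(\delta^j)$ for every $j\ge1$, uniformly in the other variables involved. By {\bf(H2)}, $e^{-c/\tau}$ is negligible for every $c>0$, and $N\le C/\delta$. If $(\lambda_n)$ is bounded, then also $1/\epsilon\le C\delta^{-2}$.

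By {\bf(H1)}(i) and {\bf(H3)}(i), $D\ell$ is a diffeomorphism of $\R^d$. Hence $H(p):=\sup_\alpha\{-p\cdot\alpha-\ell(\alpha)\}$ is $C^2$, the supremum is attained at $v(p):=-DH(p)$, and
$$
D\ell(v(p))=-p,\qquad D^2H(p)=D^2\ell(v(p))^{-1}.
$$
Set $L:=C_0(1+T)$ and fix $R\geq 1+\max_{|p|\le L}|v(p)|$ such that $\ell(\alpha)-\ell(0)\ge(5L+1)|\alpha|$ for $|\alpha|\ge R$. Let $I_p(\alpha):=\ell(\alpha)+p\cdot\alpha+H(p)$. By Taylor's formula and the inequality $H\ge-\ell(0)$, there exists $c_0>0$ such that, for $|p|\le L$,
\begin{equation}\label{eq:I}
2c_0|\alpha-v(p)|^2\le I_p(\alpha)\le C|\alpha-v(p)|^2\quad\text{if }|\alpha|\le R,\qquad I_p(\alpha)\ge(4L+1)|\alpha|\quad\text{if }|\alpha|\ge R .
\end{equation}
We also note that
\begin{equation}\label{eq:tail}
\sum_{z\in\G,\ |z|>Rh}e^{-|z|/\epsilon}\le e^{-R/(2\tau)}\sum_{z\in\G}e^{-|z|/(2\epsilon)}\le C\delta^{-d}e^{-R/(2\tau)},\quad\text{which is negligible.}
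\end{equation}

\subsection{The problem on the whole lattice}

In order to differentiate the scheme, we freeze $M_n$, remove the boundary of $\St_n$ and let the state vary in $\R^d$, while the jumps remain in $\G$. Set $f_k:=f(\cdot,M_n(t_k))$, $W_N:=g(\cdot,M_n(T))$ and, for $k<N$, $x\in\R^d$ and $z\in\G$,
\begin{equation}\label{eq:W}
\begin{aligned}
W_k(x)&:=hf_k(x)-\epsilon\log\sum_{z'\in\G}\exp\Big(-\frac{h\ell(z'/h)+W_{k+1}(x+z')}{\epsilon}\Big),\\
\pi_k(x,z)&:=\exp\Big(\frac{W_k(x)-hf_k(x)-h\ell(z/h)-W_{k+1}(x+z)}{\epsilon}\Big).
\end{aligned}
\end{equation}
Then $\pi_k(x,\cdot)$ is a probability on $\G$. The {\it free chain} is the Markov chain that moves from $x$ to $x+z$, at time $t_k$, with probability $\pi_k(x,z)$. It acts on an initial density $\phi\in L^1(\R^d)$ through the linear operators $\Lk_k$ defined, for $y\in\G$, by
\begin{equation}\label{eq:Lk}
\Lk_0\phi(y):=\delta^{-d}\int_{E^n_y}\phi,\qquad \Lk_{k+1}\phi(y):=\sum_{z\in\G}\Lk_k\phi(y-z)\,\pi_k(y-z,z).
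\end{equation}

\begin{lemma}\label{lem:W}
The functions $W_k$ are bounded and $C^2$, with $|DW_k|\le L$ and $-(L+NL^2/\epsilon)\,\mathrm{Id}\le D^2W_k\le L\,\mathrm{Id}$. If $Z$ has law $\pi_k(x,\cdot)$, then
\begin{equation}\label{eq:dric}
D^2W_k(x)=hD^2f_k(x)+\E\big[D^2W_{k+1}(x+Z)\big]-\frac1\epsilon\Cov\big(DW_{k+1}(x+Z)\big),
\end{equation}
and the probability that $|Z|>Rh$ is negligible.
\end{lemma}

\begin{proof}
We argue by backward induction. If $W_{k+1}$ is $C^2$ and bounded together with its first and second derivatives, the growth of $\ell$ allows us to differentiate the series in \eqref{eq:W} term by term. This gives $DW_k(x)=hDf_k(x)+\E[DW_{k+1}(x+Z)]$ and then \eqref{eq:dric}. The first identity yields $|DW_k|\le C_0(1+T-t_k)$. Hence the covariance matrix in \eqref{eq:dric} lies between $0$ and $L^2\,\mathrm{Id}$, and the bounds on $D^2W_k$ follow. Finally, if $|z|>Rh$, the choice of $R$ gives $\pi_k(x,z)\le\pi_k(x,z)/\pi_k(x,0)\le e^{-|z|/\epsilon}$, and we conclude by \eqref{eq:tail}.
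\end{proof}

\begin{lemma}\label{lem:box}
Let $Q\subset\R^d$ be compact. For $x\in\G\cap Q$, the difference $U_n(x,t_k)-W_k(x)$ is negligible, and so is the total variation distance between the laws of the finite and the free chains started from $(x,t_k)$. Moreover, $\rho_n(\cdot,t_k)\le2\Lk_k\rho_0$, and $\|\rho_n(\cdot,t_k)-\Lk_k\rho_0\|_r$ is negligible for every $r\in[1,\infty]$.
\end{lemma}

\begin{proof}
For a path $(x_k=x,\dots,x_N)$ in $\G$, let $\mathcal A:=\sum_{j=k}^{N-1}h[\ell((x_{j+1}-x_j)/h)+f_j(x_j)]+W_N(x_N)$. By telescoping, the probability of this path is $e^{(W_k(x)-\mathcal A)/\epsilon}$ for the free chain. If the path lies in $\St_n$, its probability for the finite chain is $e^{(U_n(x,t_k)-\mathcal A)/\epsilon}$. Therefore the finite chain is the free chain conditioned to stay in $\St_n$, and the probability of this event is
$$
s_k(x)=e^{(W_k(x)-U_n(x,t_k))/\epsilon}.
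$$
A path starting in $Q$ whose jumps do not exceed $Rh$ stays in $\St_n$, because $N_n^s\to\infty$. By Lemma \ref{lem:W}, $1-s_k(x)$ is negligible. This proves the first two assertions. Averaging over the initial state, which belongs to a fixed compact set, we get the pointwise inequality and the estimate for $r=1$. For the other exponents we use that $\|\cdot\|_r\le\delta^{-d}\|\cdot\|_1$ for functions that are constant on the cells.
\end{proof}

\subsection{Estimates for the densities}

We compare $\pi_k$ with the jump law that corresponds to an affine value function. For $|p|\le L$, let $\nu_p$ be the probability on $\G$ proportional to $\exp(-I_p(z/h)/\tau)$. Given $k<N$ and $y\in\R^d$, set
\begin{equation}\label{eq:rem}
p:=DW_{k+1}(y),\qquad \Rem(w):=W_{k+1}(y+w)-W_{k+1}(y)-p\cdot w .
\end{equation}
By Lemma \ref{lem:W}, $|\Rem(w)|\le2L|w|$ and $\Rem(w)\le L|w|^2/2$. By \eqref{eq:W}, for every $x\in\R^d$ and as a function of $z$,
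\begin{equation}\label{eq:tilt}
\pi_k(x,z)\quad\text{is proportional to}\quad\nu_p(z)\,e^{-\Rem(x+z-y)/\epsilon}.
\end{equation}
The next lemma explains the role of $\lambda$: the law $\nu_p$ has width $\sigma$, and $\sqrt\lambda$ is the mesh size in this unit. We write $\E[\,\cdot\,;\Omega]$ for the expectation restricted to an event $\Omega$.

\begin{lemma}\label{lem:gauss}
Suppose that $(\lambda_n)$ is bounded. Let $Z$ have law $\nu_p$ and set $\zeta:=(Z-hv(p))/\sigma$. Then, uniformly for $|p|\le L$:\smallskip\\
{\rm(i)} $\E[e^{c_0|\zeta|^2};|Z|\le Rh]\le C$, and $\E[e^{4L|Z|/\epsilon};|Z|>Rh]$ is negligible.\smallskip\\
{\rm(ii)} If $\lambda_n\to0$, then $\E[\zeta;|Z|\le Rh]=o(1)$ and $\E[\zeta\otimes\zeta;|Z|\le Rh]=D^2H(p)+o(1)$.
\end{lemma}

\begin{proof}
The variable $\zeta$ takes its values in a translate $\G'$ of $\sqrt\lambda\,\Z^d$, with probabilities proportional to
$$
\varpi(\zeta):=\exp\big(-I_p(v(p)+\sqrt\tau\,\zeta)/\tau\big).
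$$
Let $\Lambda:=\sup_n\lambda_n$. The cube $[-\sqrt\Lambda,\sqrt\Lambda]^d$ contains at least $(\Lambda/\lambda)^{d/2}$ points of $\G'$, and $\varpi\ge1/C$ on this cube by \eqref{eq:I}. Thus $\sum_{\G'}\varpi\ge\lambda^{-d/2}/C$, which is bounded away from zero. Again by \eqref{eq:I}, we have $\varpi\le e^{-2c_0|\zeta|^2}$ if $|Z|\le Rh$, and $\varpi\le e^{-(4L+1)|Z|/\epsilon}$ otherwise. Assertion (i) follows from the bound $\sum_{\G'}e^{-c_0|\zeta|^2}\le C\lambda^{-d/2}$ and from \eqref{eq:tail}.

To prove (ii) it is enough to consider a convergent sequence $p_n\to p$. Then $\varpi(\zeta)$ converges locally uniformly to $\exp(-\frac12D^2\ell(v(p))\zeta\cdot\zeta)$. The sums of $\lambda^{d/2}\varpi$, $\lambda^{d/2}\varpi\,\zeta$ and $\lambda^{d/2}\varpi\,\zeta\otimes\zeta$ over the points with $|Z|\le Rh$ are Riemann sums with vanishing mesh and with uniformly Gaussian tails, over regions containing the ball $\{|\zeta|\le\tau^{-1/2}\}$. Hence they converge to the corresponding Gaussian integrals. Since the event $|Z|\le Rh$ has probability tending to one, and $D^2\ell(v(p))^{-1}=D^2H(p)$, we obtain (ii).
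\end{proof}

In view of \eqref{eq:Lk}, the growth of the densities is controlled by the column sums
$$
J_k(y):=\sum_{z\in\G}\pi_k(y-z,z).
$$

\begin{lemma}\label{lem:J}
Suppose that $(\lambda_n)$ is bounded. Let $k<N$, $y\in\R^d$, and let $p$ and $\Rem$ be given by \eqref{eq:rem}. Let $Z$, $Z'$ be independent with law $\nu_p$ and set $V:=\Rem(Z'-Z)/\epsilon$. Then
\begin{equation}\label{eq:J}
\frac1{\E[e^{-V}]}\le J_k(y)\le\E[e^{V}]\le1+Ch .
\end{equation}
Moreover, for each fixed $\beta>0$, the sum of $\pi_k(y-z,z)$ over the $z\in\G$ such that $|z-hv(p)|>\beta h$ is negligible. These estimates are uniform in $y$.
\end{lemma}

\begin{proof}
Using \eqref{eq:tilt} with $x=y-z$, the equality $\Rem(0)=0$ and Jensen's inequality, we find
\begin{equation}\label{eq:back}
\pi_k(y-z,z)=\frac{\nu_p(z)}{\E[e^{-\Rem(Z'-z)/\epsilon}]}\le\nu_p(z)\,\E[e^{\Rem(Z'-z)/\epsilon}].
\end{equation}
Summing the inequality over $z$ gives $J_k(y)\le\E[e^V]$. Summing the equality and applying Jensen's inequality in the variable $z$ gives the lower bound in \eqref{eq:J}.

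Associate $\zeta,\zeta'$ with $Z,Z'$ as in Lemma \ref{lem:gauss}, and set
$$
S:=|\zeta|^2+|\zeta'|^2,\qquad\Omega:=\{|Z|\le Rh,\ |Z'|\le Rh\}.
$$
Since $|V|\le4L\max\{|Z|,|Z'|\}/\epsilon$, Lemma \ref{lem:gauss}(i) shows that
\begin{equation}\label{eq:Omega}
\E[e^{c_0S};\Omega]\le C\qquad\text{and}\qquad\E[e^{|V|};\Omega^c]\ \text{ is negligible.}
\end{equation}
The quadratic upper bound for $\Rem$ gives $V\le LhS$. By convexity, $e^{LhS}\le1+(Lh/c_0)e^{c_0S}$ when $Lh\le c_0$, and the last inequality in \eqref{eq:J} follows. Finally, if $|Z-hv(p)|>\beta h$ then $S\ge\beta^2/\tau$, so that
$$
e^V\le e^{c_0S/2}\le e^{-c_0\beta^2/(2\tau)}e^{c_0S}.
$$
Together with \eqref{eq:back} and \eqref{eq:Omega}, this proves the remaining assertion.
\end{proof}

\begin{proposition}\label{prop:bound}
Assume {\bf(H1)}-{\bf(H3)} and that $(\lambda_n)$ is bounded. There exists $C>0$ such that, for $n$ large and for all $k$, $r\in[1,\infty]$ and $\phi\in L^1\cap L^r$,
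$$
\|\Lk_k\phi\|_r\le C\|\phi\|_r\qquad\text{and}\qquad\|\rho_n(\cdot,t_k)\|_r\le C\|\rho_0\|_r .
$$
\end{proposition}

\begin{proof}
The operator $\Lk_0$ is a contraction in every $L^r$. Each step of the recursion \eqref{eq:Lk} has norm $1$ in $L^1$ and, by \eqref{eq:J}, norm at most $1+Ch$ in $L^\infty$. By interpolation, $\|\Lk_k\phi\|_r\le e^{CT}\|\phi\|_r$. The second estimate then follows from Lemma \ref{lem:box}.
\end{proof}

\section{Strong convergence of finite MFGs to a first order MFG}\label{sec:strong}

Throughout this section we also assume\medskip\\
{\bf(H4)} The functions $D^2f$ and $D^2g$ are continuous on $\R^d\times\mes_1(\R^d)$.\medskip

For instance, a coupling $\psi(x,\mu)=\int K(x-y)\dd\mu(y)$ with $K\in C^2_c(\R^d)$ satisfies all our assumptions. Note that $Df$ and $Dg$ are jointly continuous as well, being uniform limits of difference quotients.

We fix a subsequence, still indexed by $n$, such that $\xi_n\to\xi^*$ narrowly. We let $m$ and $u$ be as in Theorem \ref{thm:HS}, and we write $\bar f(x,t):=f(x,m(t))$ and $\bar g(x):=g(x,m(T))$. By {\bf(H4)} and Theorem \ref{thm:HS},
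\begin{equation}\label{eq:data}
D^2f_k-D^2\bar f(\cdot,t_k)\to0\quad\text{and}\quad D^2W_N\to D^2\bar g,\quad\text{locally uniformly in $x$ and uniformly in $k$.}
\end{equation}

\subsection{Regular points of the limit problem}

For $y\in\R^d$, let $(X(t,y),P(t,y))$ be the solution of
\begin{equation}\label{eq:char}
\dot X=v(P),\qquad\dot P=-D\bar f(X,t),\qquad X(T,y)=y,\qquad P(T,y)=D\bar g(y).
\end{equation}
It is defined on $[0,T]$, it is $C^1$ in $(t,y)$, and it satisfies $|P|\le L$ and $|\dot X|\le R$. Convexity and the growth condition give $|D\ell(\alpha)|\le C(1+|\alpha|^{q-1})$. Hence every minimizer $\gamma$ in \eqref{eq:u} satisfies the Euler-Lagrange equation
$$
-D\ell(\dot\gamma(s))=D\bar g(\gamma(T))+\int_s^TD\bar f(\gamma(s'),s')\dd s',
$$
which means that $\gamma=X(\cdot,\gamma(T))$ on $[t,T]$. Let $Y(x,t)$ be the nonempty set of endpoints of the minimizers for $u(x,t)$, with $Y(x,T):=\{x\}$.

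\begin{definition}
A point $(x,t)\in\R^d\times[0,T]$ is regular if $Y(x,t)$ has a single element $\yy(x,t)$ and $D_yX(t,\yy(x,t))$ is invertible. We denote by $\Reg$ the set of regular points and by $\Reg_t$ its section at time $t$.
\end{definition}

The following facts are classical for smoother data (see \cite[Chapter 6]{CaSi}). We prove them because $\bar f$ is only continuous in time.

\begin{lemma}\label{lem:reg}
{\rm(i)} The set $\Reg$ is open in $\R^d\times[0,T]$, and $\R^d\setminus\Reg_t$ is a null set for every $t$. On $\Reg$, the functions $\yy$, $Du$ and $D^2u$ are well defined and continuous, $\yy$ is $C^1$, $|Du|\le L$ and $D^2u\le L\,\mathrm{Id}$. In particular, the field $b:=v(Du)$ is $C^1$ in $x$ on $\Reg$, and
$$
-\dv b=\tr\big(D^2H(Du)D^2u\big)\le C.
$$
{\rm(ii)} Let $(x,t)\in\Reg$ and $\gamma:=X(\cdot,\yy(x,t))$. There exists an interval $[t_*,T]$, which is a neighbourhood of $t$ in $[0,T]$, on which $(\gamma(s),s)\in\Reg$, $\yy(\gamma(s),s)=\yy(x,t)$ and $\dot\gamma(s)=b(\gamma(s),s)$. On this interval, $A(s):=D^2u(\gamma(s),s)$ satisfies
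\begin{equation}\label{eq:ric}
\dot A=A\,D^2H(Du(\gamma,s))\,A-D^2\bar f(\gamma,s),\qquad A(T)=D^2\bar g(\gamma(T)).
\end{equation}
\end{lemma}

\begin{proof}
(i) By translating curves we see that $u(\cdot,t)$ is $L$-Lipschitz. If $y\in Y(x,t)$, the cost on $[t,T]$ of $X(\cdot,y)+w$ is a $C^2$ function of $w\in\R^d$. It touches $u(x+\cdot,t)$ from above at $w=0$, where its gradient is $P(t,y)$ and its Hessian is at most $L\,\mathrm{Id}$. Thus, if $u(\cdot,t)$ is differentiable at $x$, then $P(t,y)=Du(x,t)$, which determines $y$. Since the critical values of the $C^1$ map $X(t,\cdot):\R^d\to\R^d$ form a null set, $\Reg_t$ has full measure.

The multifunction $Y$ is locally bounded. Its graph is closed, because $u$ is continuous and the cost of $X(\cdot,y)$ on $[t,T]$ is continuous in $(t,y)$. Hence, for $(x',t')$ close to a regular point $(x,t)$, the set $Y(x',t')$ lies in a small neighbourhood of $\yy(x,t)$. By the implicit function theorem, the equation $X(t',y')=x'$ has a unique solution $y'$ in this neighbourhood. This solution is a $C^1$ function of $(x',t')$, and $D_yX(t',y')$ is invertible. Therefore $\Reg$ is open and $\yy$ is $C^1$. The identity $Du(x,t)=P(t,\yy(x,t))$ holds almost everywhere in $\Reg_t$, and hence everywhere, since its right hand side is continuous. Consequently,
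\begin{equation}\label{eq:hess}
D^2u(x,t)=\big(D_yP\,(D_yX)^{-1}\big)(t,\yy(x,t))\quad\text{on }\Reg,
\end{equation}
and the remaining assertions in (i) follow.

(ii) Let $y:=\yy(x,t)$. The local description of $\yy$ just obtained shows that $(\gamma(s),s)\in\Reg$ and $\yy(\gamma(s),s)=y$ for $s$ close to $t$, and this is obvious for $s=T$. Let $t<s<T$. If $y'\in Y(\gamma(s),s)$, then the curve equal to $\gamma$ on $[t,s]$ and to $X(\cdot,y')$ on $[s,T]$ is optimal for $u(x,t)$, by dynamic programming. Thus $y'=y$.

Suppose now that $D_yX(s,y)\mathbf e=0$ for some $\mathbf e\ne0$. The functions $w_0:=D_yX(\cdot,y)\mathbf e$ and $p_0:=D_yP(\cdot,y)\mathbf e$ solve the linearized system
\begin{equation}\label{eq:lin}
\dot w_0=-D^2H(P)p_0,\qquad\dot p_0=-D^2\bar f(\gamma,\cdot)w_0,\qquad w_0(T)=\mathbf e,\qquad p_0(T)=D^2\bar g(y)\mathbf e .
\end{equation}
By optimality, the second variation
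$$
\mathcal B(w,w'):=\int_t^T\big[D^2\ell(\dot\gamma)\dot w\cdot\dot w'+D^2\bar f(\gamma,\cdot)w\cdot w'\big]+D^2\bar g(y)w(T)\cdot w'(T)
$$
is positive semidefinite on the Lipschitz curves vanishing at $t$. For $w:=w_0\mathbf 1_{[s,T]}$, system \eqref{eq:lin} gives $\mathcal B(w,w')=p_0(s)\cdot w'(s)$. In particular $\mathcal B(w,w)=0$, so that $\mathcal B(w,\cdot)=0$ by the Cauchy-Schwarz inequality. Then $w_0(s)=p_0(s)=0$, which forces $w_0\equiv0$ and contradicts $w_0(T)=\mathbf e$. Hence $(\gamma(s),s)$ is regular. Finally, $\dot\gamma=v(P)=b(\gamma,\cdot)$, and \eqref{eq:ric} follows from \eqref{eq:hess} and \eqref{eq:lin}.
\end{proof}

For $x\in\Reg_0$, let $\Phi_t(x):=X(t,\yy(x,0))$ be the optimal trajectory issued from $x$. By Lemma \ref{lem:reg}, the map $(x,t)\mapsto(\Phi_t(x),t)$ is $C^1$ with invertible differential. It is injective, because $x=X(0,\yy(\Phi_t(x),t))$. It is therefore a diffeomorphism from $\Reg_0\times[0,T]$ onto a relatively open set $\Oo\subset\Reg$, whose sections we denote by $\Oo_t$. Since $\partial_t\Phi_t=b(\Phi_t,t)$, Liouville's formula shows that the image of $\phi(x)\dd x$ under $\Phi_t$ has the density $\Lk^t\phi$ given by
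\begin{equation}\label{eq:Lt}
\Lk^t\phi(\Phi_t(x)):=\phi(x)\exp\Big(-\int_0^t\dv b(\Phi_s(x),s)\dd s\Big)\quad\text{for }x\in\Reg_0,\qquad\Lk^t\phi:=0\quad\text{outside }\Oo_t .
\end{equation}
As $-\dv b\le C$, we have $\|\Lk^t\phi\|_r\le C\|\phi\|_r$ for all $r\in[1,\infty]$. Since $m_0(\Reg_0)=1$, the equilibrium $\xi^*$ is the image of $m_0$ under $x\mapsto\Phi_\cdot(x)$. Thus $m(t)$ is concentrated on $\Oo_t$ and has the density
$$
\rho(\cdot,t):=\Lk^t\rho_0 .
$$

\subsection{Convergence analysis}

We start with first order information, for which no condition on $\lambda_n$ is needed.

\begin{lemma}\label{lem:first}
Let $K\subset\Reg$ be compact and $\beta>0$. Uniformly for $(x,t_k)\in K$, we have $DW_k(x)=Du(x,t_k)+o(1)$ and, if $k<N$, the set $\{z\,:\,|z-hb(x,t_k)|>\beta h\}$ has negligible probability under $\pi_k(x,\cdot)$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:HS}, Lemma \ref{lem:box} and the Lipschitz bounds, $W_k-u(\cdot,t_k)\to0$ locally uniformly in $\R^d$ and uniformly in $k$. Suppose that, along a subsequence, $(x_n,t_{k_n})\to(x,t)\in K$ and $DW_{k_n}(x_n)\to p$. Passing to the limit in
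$$
W_{k_n}(x_n+w)\le W_{k_n}(x_n)+DW_{k_n}(x_n)\cdot w+L|w|^2/2,
$$
we see that $p$ is a supergradient of $u(\cdot,t)$ at $x$. Thus $p=Du(x,t)$, and the first assertion follows by compactness.

Now set $p:=Du(x,t_k)$. The first assertion, applied to a compact neighbourhood of $K$, gives $W_{k+1}(x+z)=W_{k+1}(x)+p\cdot z+o(h)$ for $|z|\le Rh$. Let $z_0$ be a point of $\G$ closest to $hv(p)$. Since $\delta/h\to0$, we have $I_p(z_0/h)=o(1)$. If $|z|\le Rh$ and $|z-hv(p)|>\beta h$, then \eqref{eq:I} yields
$$
\pi_k(x,z)\le\frac{\pi_k(x,z)}{\pi_k(x,z_0)}=\exp\Big(-\frac{I_p(z/h)+o(1)}{\tau}\Big)\le e^{-c_0\beta^2/\tau}.
$$
There are at most $C\delta^{-d}$ such points, and the jumps with $|z|>Rh$ are covered by Lemma \ref{lem:W}.
\end{proof}

The next results are proved in thin tubes around optimal trajectories. Let $\gamma$ and $[t_*,T]$ be as in Lemma \ref{lem:reg}(ii). Choose $\eta_0\in(0,1]$ such that
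$$
K_0:=\{(x,t)\,:\,t_*\le t\le T,\ |x-\gamma(t)|\le\eta_0\}\subset\Reg,
$$
and let $\kappa:=1+\max_{K_0}|Db|$. For $0<\eta\le\eta_0e^{-\kappa T}$ and $t_k\ge t_*$, let $B_k^+$ and $B_k^-$ be the closed balls with center $\gamma(t_k)$ and radii $\eta e^{\kappa t_k}$ and $\eta e^{\kappa(T-t_k)}$, respectively. For $n$ large and $t_*\le t_k<T$ we have
\begin{align}
x\in B_k^+\ \text{ and }\ |z-hb(x,t_k)|\le\eta h/2\quad&\Longrightarrow\quad x+z\in B^+_{k+1},\label{eq:fwd}\\
y\in B_{k+1}^-\ \text{ and }\ |z-hb(y,t_{k+1})|\le\eta h/2\quad&\Longrightarrow\quad y-z\in B^-_{k}.\label{eq:bwd}
\end{align}
Indeed, $\gamma(t_{k+1})=\gamma(t_k)+hb(\gamma(t_k),t_k)+o(h)$, so that in the first case
$$
|x+z-\gamma(t_{k+1})|\le\big(1+(\kappa-1)h\big)\eta e^{\kappa t_k}+\eta h\le\eta e^{\kappa t_{k+1}}.
$$
The second case is symmetric. In the two following proofs, $C$ may depend on $K_0$ but not on $\eta$, and $\omega(\eta)$ stands for quantities independent of $n$ and $k$ that tend to zero with $\eta$. The terms $o(\cdot)$ refer to $n\to\infty$ with $\eta$ fixed, and they are uniform in $k$ and in the space variable.

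\begin{proposition}\label{prop:hess}
Assume {\bf(H1)}-{\bf(H4)} and $\lambda_n\to0$. Then $D^2W_k(x)-D^2u(x,t_k)\to0$, uniformly for $(x,t_k)$ in compact subsets of $\Reg$.
\end{proposition}

\begin{proof}
Since $D^2u$ is continuous on $\Reg$, it suffices to show that $D^2W_{k_n}(x_n)\to D^2u(\bar x,\bar t)$ whenever $(x_n,t_{k_n})\to(\bar x,\bar t)\in\Reg$ along a subsequence. Let $\gamma$, $t_*$ and $A$ be associated with $(\bar x,\bar t)$ by Lemma \ref{lem:reg}(ii), and set
$$
\Err_k:=\max_{x\in B_k^+}|D^2W_k(x)-A(t_k)|.
$$
By \eqref{eq:data}, $\Err_N\le\omega(\eta)+o(1)$. We claim that, for $t_*\le t_k<T$,
\begin{equation}\label{eq:claim}
\Err_{k+1}\le1\quad\Longrightarrow\quad\Err_k\le(1+Ch)\Err_{k+1}+h\,\omega(\eta)+o(h).
\end{equation}
Assume the claim for the moment. If $\eta$ is small and $n$ is large, a backward induction gives $\Err_k\le e^{CT}(1+T)(\omega(\eta)+o(1))\le1$ for all $t_k\ge t_*$. Since $x_n\in B^+_{k_n}$ for $n$ large, we conclude by letting $n\to\infty$ and then $\eta\to0$.

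Let us prove \eqref{eq:claim}. Fix $x\in B_k^+$, let $y$ be a minimum point in $\R^d$ of $h\ell((\cdot-x)/h)+W_{k+1}$, and define $p$ and $\Rem$ by \eqref{eq:rem}. The first order condition reads $y=x+hv(p)$. Thus $|y-x|\le Rh$, and Lemma \ref{lem:first} gives $p=Du(x,t_k)+o(1)$ and $v(p)=b(x,t_k)+o(1)$. Consider the ball
$$
G:=\{z\in\R^d\,:\,|z-hv(p)|\le\eta h/4\}\subset\{|z|\le Rh\}.
$$
We have $x+G\subset B^+_{k+1}$ by \eqref{eq:fwd}, and the complement of $G$ has negligible probability under $\pi_k(x,\cdot)$ by Lemma \ref{lem:first}. Both $\|D^2W_{k+1}\|_\infty$ and $L^2/\epsilon$ are bounded by a fixed power of $1/\delta$. Hence, up to a negligible error, we may compute \eqref{eq:dric} with the law $\tilde\pi$ obtained by conditioning $\pi_k(x,\cdot)$ on $G$.

Write $\zeta:=(z-hv(p))/\sigma$, so that $x+z=y+\sigma\zeta$. By \eqref{eq:tilt}, $\tilde\pi$ is proportional to $\mathbf 1_G\,e^{-\Rem(\sigma\zeta)/\epsilon}\nu_p$. As $\Err_{k+1}\le1$, we have $|\Rem(\sigma\zeta)|/\epsilon\le Ch|\zeta|^2$ on $G$, and so
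$$
(1+|\zeta|^2)\,\big|e^{-\Rem(\sigma\zeta)/\epsilon}-1\big|\le Ch\,e^{c_0|\zeta|^2}\quad\text{on }G.
$$
Outside $G$ we have $|\zeta|\ge\eta/(4\sqrt\tau)$, and so $1+|\zeta|^2\le o(1)e^{c_0|\zeta|^2}$. It follows from Lemma \ref{lem:gauss} that
\begin{equation}\label{eq:mom}
\E_{\tilde\pi}[\zeta]=o(1),\qquad\E_{\tilde\pi}[\zeta\otimes\zeta]=D^2H(p)+o(1).
\end{equation}
Set $A':=A(t_{k+1})$. For $z\in G$, the segment $[y,x+z]$ lies in $B_{k+1}^+$, and therefore
$$
|DW_{k+1}(x+z)-p-\sigma A'\zeta|\le\sigma\Err_{k+1}|\zeta|,\qquad|D^2W_{k+1}(x+z)-A'|\le\Err_{k+1}.
$$
Since $\sigma^2/\epsilon=h$, the first inequality and \eqref{eq:mom} give
$$
\big|\epsilon^{-1}\Cov_{\tilde\pi}\big(DW_{k+1}(x+\cdot)\big)-hA'D^2H(p)A'\big|\le Ch\,\Err_{k+1}+o(h).
$$
Inserting these estimates in \eqref{eq:dric}, we obtain
$$
\big|D^2W_k(x)-A'-h\big[D^2f_k(x)-A'D^2H(p)A'\big]\big|\le(1+Ch)\Err_{k+1}+o(h).
$$
By \eqref{eq:data} and \eqref{eq:ric}, the term in square brackets differs from $-\dot A(t_{k+1})$ by at most $\omega(\eta)+o(1)$. As $A(t_k)=A'-h\dot A(t_{k+1})+o(h)$, this proves \eqref{eq:claim}.
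\end{proof}

We can now identify the limit of the column sums, and deduce the pointwise convergence of the densities.

\begin{proposition}\label{prop:local}
Assume {\bf(H1)}-{\bf(H4)} and $\lambda_n\to0$, and let $\phi\in C_c(\R^d)$. Then $\Lk_k\phi(x)-\Lk^{t_k}\phi(x)\to0$, uniformly for $(x,t_k)$ in compact subsets of $\Oo$.
\end{proposition}

\begin{proof}
We first show that, uniformly for $(y,t_{k+1})$ in compact subsets of $\Reg$,
\begin{equation}\label{eq:Jexp}
J_k(y)=1-h\dv b(y,t_{k+1})+o(h).
\end{equation}
We use the notation of Lemma \ref{lem:J} and of its proof. On $\Omega$ we have $|Z'-Z|\le2Rh$, so Proposition \ref{prop:hess} and Taylor's formula give
$$
\Big|V-\frac h2D^2u(y,t_{k+1})(\zeta'-\zeta)\cdot(\zeta'-\zeta)\Big|\le o(h)\,S .
$$
In particular, $|V|\le ChS$ and $|e^{\pm V}-1\mp V|\le Ch^2e^{c_0S}$ on $\Omega$. By independence, Lemma \ref{lem:gauss}(ii) and Lemma \ref{lem:first},
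$$
\E[V;\Omega]=h\tr\big(D^2H(p)D^2u(y,t_{k+1})\big)+o(h)=-h\dv b(y,t_{k+1})+o(h).
$$
Together with \eqref{eq:Omega}, this yields $\E[e^{\pm V}]=1\mp h\dv b(y,t_{k+1})+o(h)$. Thus \eqref{eq:Jexp} follows from \eqref{eq:J}.

Now let $x_0\in\Reg_0$, $\gamma(t):=\Phi_t(x_0)$, $t_*:=0$, and set
$$
\bar\phi(t):=\Lk^t\phi(\gamma(t)),\qquad\Err_k:=\max_{x\in\G\cap B_k^-}|\Lk_k\phi(x)-\bar\phi(t_k)|.
$$
Since $\phi$ is continuous, $\Err_0\le\omega(\eta)+o(1)$. For $y\in\G\cap B^-_{k+1}$ we have
$$
\Lk_{k+1}\phi(y)-J_k(y)\bar\phi(t_k)=\sum_{z\in\G}\big[\Lk_k\phi(y-z)-\bar\phi(t_k)\big]\pi_k(y-z,z).
$$
By \eqref{eq:bwd} and \eqref{eq:J}, the terms with $|z-hb(y,t_{k+1})|\le\eta h/2$ contribute at most $(1+Ch)\Err_k$ in absolute value. By Lemma \ref{lem:first}, the other terms satisfy $|z-hv(DW_{k+1}(y))|>\eta h/4$. Their contribution is negligible by Lemma \ref{lem:J}, because $\Lk_k\phi$ is uniformly bounded by Proposition \ref{prop:bound}. Moreover, \eqref{eq:Lt} and \eqref{eq:Jexp} give
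$$
|J_k(y)\bar\phi(t_k)-\bar\phi(t_{k+1})|\le h\,\omega(\eta)+o(h).
$$
Therefore $\Err_{k+1}\le(1+Ch)\Err_k+h\,\omega(\eta)+o(h)$, and so $\max_k\Err_k\le C\omega(\eta)+o(1)$. Letting $n\to\infty$ and then $\eta\to0$, we get $\Lk_{k_n}\phi(x_n)\to\Lk^t\phi(\gamma(t))$ whenever $(x_n,t_{k_n})\to(\gamma(t),t)$ along a subsequence. Every point of $\Oo$ is of the form $(\gamma(t),t)$ and $(x,t)\mapsto\Lk^t\phi(x)$ is continuous on $\Oo$, so the proof is complete.
\end{proof}

We are ready to prove the main result. We denote by $(\mathbf e_i)$ the canonical basis of $\R^d$, and we set $\nabla_iU(x,t):=(U(x+\Delta x_n\mathbf e_i,t)-U(x,t))/\Delta x_n$.

\begin{theorem}\label{thm:main}
Suppose that {\bf(H1)}-{\bf(H4)} hold. Consider any narrowly convergent subsequence of $(\xi_n)$, still indexed by $n$. Let $\xi^*$ be its limit, $u$ the associated value function and $\rho(\cdot,t)$ the density of $m(t)=e_t\sharp\xi^*$. Recall that $\Reg$ and $\Oo$ are relatively open, that $\Reg_t$ has full Lebesgue measure and that $m(t)(\Oo_t)=1$.\smallskip\\
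{\rm(i)} For every bounded function $F:W^{1,\infty}([0,T];\R^d)\to\R$ which is continuous for the norm topology, $\int F\dd\xi_n\to\int F\dd\xi^*$. Moreover, $\nabla_iU_n-\partial_{x_i}u\to0$ uniformly on the grid points of any compact subset of $\Reg$.\smallskip\\
{\rm(ii)} If $(\lambda_n)$ is bounded, there exists $C>0$ such that $\max_k\|\rho_n(\cdot,t_k)\|_r\le C\|\rho_0\|_r$ for $n$ large and all $r\in[1,\infty]$.\smallskip\\
{\rm(iii)} If $\lambda_n\to0$, then
\begin{equation}\label{eq:strong}
\max_{0\le k\le N_n^t}\|\rho_n(\cdot,t_k)-\rho(\cdot,t_k)\|_r\to0
\end{equation}
for $r=1$, and for every $r<\infty$ such that $\rho_0\in L^r(\R^d)$. Moreover, $\nabla_i\nabla_jU_n-\partial^2_{x_ix_j}u\to0$ uniformly on the grid points of any compact subset of $\Reg$. If, in addition, $\rho_0$ is continuous, then $\rho_n(x,t_k)-\rho(x,t_k)\to0$ uniformly for $(x,t_k)$ in compact subsets of $\Oo$.
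\end{theorem}

\begin{proof}
By Lemma \ref{lem:box}, the first and second order differences of $U_n(\cdot,t_k)-W_k$ are negligible on bounded sets. The differences of $W_k$ at $x$ are averages of the corresponding derivatives over points within distance $2\delta$ of $x$. Thus the assertions on $U_n$ follow from Lemma \ref{lem:first} and Proposition \ref{prop:hess}.

Let $x\in\Reg_0$, $\gamma:=\Phi_\cdot(x)$, and let $x_n$ be the center of the cell containing $x$. We apply Lemma \ref{lem:first} with $K=K_0$ and $\beta=\eta/2$, together with \eqref{eq:fwd}. Except on an event of negligible probability, the free chain started from $x_n$ belongs to $B_k^+$ at each time $t_k$, and each of its jumps satisfies the inequality in \eqref{eq:fwd}. Its interpolation is then within $C\eta+o(1)$ of $\gamma$ in $W^{1,\infty}$. The same is true for the finite chain, by Lemma \ref{lem:box}. Since $\eta$ is arbitrary, the expectation of $F$ for the finite chain started from $x_n$ tends to $F(\Phi_\cdot(x))$. We integrate with respect to $m_0$ and obtain (i) by dominated convergence.

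Assertion (ii) is Proposition \ref{prop:bound}, and the last statement in (iii) follows from Proposition \ref{prop:local} and Lemma \ref{lem:box}. It remains to prove \eqref{eq:strong}. Let $\phi\in C_c(\R^d)$ be nonnegative and suppose that $t_{k_n}\to t$ along a subsequence. Let $\phi_n$ be either $\Lk_{k_n}\phi$ or $\Lk^{t_{k_n}}\phi$. By Proposition \ref{prop:local} and the continuity of \eqref{eq:Lt} on $\Oo$, in both cases $\phi_n\to\Lk^t\phi$ pointwise in $\Oo_t$. These functions are nonnegative and have the same integral, and $\Lk^t\phi$ vanishes outside $\Oo_t$. Hence, as in Scheff\'e's lemma,
$$
\|\phi_n-\Lk^t\phi\|_1=2\int_{\Oo_t}(\Lk^t\phi-\phi_n)_+\to0 .
$$
By compactness of $[0,T]$, we deduce that $\max_k\|\Lk_k\phi-\Lk^{t_k}\phi\|_r\to0$ for $r=1$. The uniform $L^\infty$ bounds extend this to all $r<\infty$. Finally, by Lemma \ref{lem:box} and the $L^r$ bounds for $\Lk_k$ and $\Lk^t$,
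$$
\limsup_{n\to\infty}\,\max_k\|\rho_n(\cdot,t_k)-\rho(\cdot,t_k)\|_r\le C\|\rho_0-\phi\|_r,
$$
and the right hand side can be made arbitrarily small.
\end{proof}

\begin{remark}
{\rm(i)} The two conditions on the entropy parameter in Theorem \ref{thm:main}{\rm(iii)} read
$$
\frac{\Delta x_n^2}{\Delta t_n}\ll\epsilon_n\ll\frac{\Delta t_n}{\log(1/\Delta x_n)}.
$$
They hold, for example, if $\epsilon_n=\Delta x_n$ is of order $\Delta t_n^{\theta}$ for some $\theta>1$.\smallskip\\
{\rm(ii)} If the MFG equilibrium is unique, no subsequence has to be extracted.
\end{remark}

\section{Optimality of the assumptions}\label{sec:sharp}

\subsection{The conditions on the parameters}

The velocities available in the finite game form a lattice of mesh $a:=\delta/h$. We show that, unless $\lambda_n\to0$, this lattice can produce oscillations of period $a$ in the density.

Let $m_0$ be any probability measure with a density $\rho_0$ supported in a ball $\{|x|\le R_0\}$. We take
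\begin{equation}\label{eq:example}
\ell(\alpha)=\frac{|\alpha|^2}2,\qquad f=0,\qquad g(y)=\frac{|y|^2}2\quad\text{for }|y|\le R_0+2,
\end{equation}
where $g$ does not depend on the measure and is smooth, radially nondecreasing and constant outside a compact set. These data satisfy {\bf(H1)}, {\bf(H3)} and {\bf(H4)}. A player starting from $x$, with $|x|\le R_0$, moves at constant speed to $x/(1+T)$. Hence the equilibrium is unique, and $\rho(y,T)=(1+T)^d\rho_0((1+T)y)$.

\begin{theorem}\label{thm:sharp}
Consider the data \eqref{eq:example}. Suppose that {\bf(H2)} holds and that $\lambda_n\to\lambda_\infty\in(0,\infty]$. Then
$$
\liminf_{n\to\infty}\|\rho_n(\cdot,T)-\rho(\cdot,T)\|_1\ge\frac T{1+T}\,\frac{2\pi^2/\lambda_\infty}{\sinh(2\pi^2/\lambda_\infty)}>0,
$$
where the last quotient is $1$ if $\lambda_\infty=\infty$. In this last case, $\|\rho_n(\cdot,T)\|_r\to\infty$ for every $r\in(1,\infty]$.
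\end{theorem}

\begin{proof}
For $\theta\in\R$, let $\Theta(\theta):=\sum_{j\in\Z}e^{-\lambda(j-\theta)^2/2}$, and let $\mu_\lambda(\theta)$ be the mean of the probability $j\mapsto e^{-\lambda(j-\theta)^2/2}/\Theta(\theta)$ on $\Z$. The derivative $\mu_\lambda'$ is $\lambda$ times the variance, so it is positive. Moreover, $\mu_\lambda(0)=0$ and $\mu_\lambda(\theta+1)=\mu_\lambda(\theta)+1$. Therefore the inverse $\vartheta$ of $\theta\mapsto\theta+T\mu_\lambda(\theta)$ is $1$-Lipschitz and satisfies
$$
\vartheta(s+1+T)=\vartheta(s)+1,\qquad|\vartheta(s)-s/(1+T)|\le1 .
$$
The mean of $(j-\theta)^2$ is nonincreasing in $\lambda$, and it is continuous and periodic in $\theta$. Since $\inf_n\lambda_n>0$, the variance is bounded uniformly in $n$ and $\theta$.

By Lemma \ref{lem:box}, we may work with the free chain with initial law $M_n(0)$. Let $X_0$ and $X_N$ be its initial and final states, and define $\bar y(x):=(a\vartheta(x_i/a))_{1\le i\le d}$. We claim that
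\begin{equation}\label{eq:conc}
|X_N-\bar y(X_0)|/a\to0\quad\text{in probability.}
\end{equation}
By Theorem \ref{thm:HS}, $X_N-X_0/(1+T)\to0$ in probability. Since $|\bar y(x)-x/(1+T)|\le\sqrt d\,a$, the event $|X_N-\bar y(X_0)|\le1$ has probability tending to one.

Fix $X_0=x$, write $\bar y:=\bar y(x)$, and note that $|\bar y|\le R_0+1\le L$. Let $Z_1,\dots,Z_N$ be independent with law $\nu_{\bar y}$. The $i$-th coordinate of $-Z_1/\delta$ has the law on $\Z$ considered above, with $\theta=\bar y_i/a$. As $N\delta=Ta$, the definition of $\vartheta$ shows that $\Sigma:=x+Z_1+\dots+Z_N$ has mean $\bar y$. Hence
$$
\E|\Sigma-\bar y|^2\le CN\delta^2=CTha^2 .
$$
By the formula for the probability of a path in the proof of Lemma \ref{lem:box}, the law of $X_N$ is proportional to the law of $\Sigma$ multiplied by $e^{-(g(y)-\bar y\cdot y)/\epsilon}$. On the ball $|y-\bar y|\le1$, this factor is a constant multiple of $e^{-|y-\bar y|^2/(2\epsilon)}$. Thus, conditionally on $|X_N-\bar y|\le1$, the law of $X_N$ is obtained from that of $\Sigma$ through the weight $\Psi(|y-\bar y|)$, where $\Psi(s):=e^{-s^2/(2\epsilon)}\mathbf 1_{s\le1}$. Since $\Psi$ is nonincreasing, Chebyshev's association inequality gives
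$$
\E\big[|\Sigma-\bar y|^2\,\Psi(|\Sigma-\bar y|)\big]\le\E\big[|\Sigma-\bar y|^2\big]\,\E\big[\Psi(|\Sigma-\bar y|)\big].
$$
It follows that $\E[|X_N-\bar y(X_0)|^2;|X_N-\bar y(X_0)|\le1]\le Cha^2=o(a^2)$, which proves \eqref{eq:conc}.

Let $\chi:\R\to[-1,1]$ be Lipschitz and $1$-periodic. By \eqref{eq:conc}, and because the cells have side $\delta=o(a)$,
$$
\int\chi(y_1/a)\rho_n(y,T)\dd y=\int\chi(\vartheta(x_1/a))\rho_0(x)\dd x+o(1).
$$
The function $\chi\circ\vartheta$ is $(1+T)$-periodic. By averaging over translations, the last integral differs from the mean value of $\chi\circ\vartheta$ by at most $\sup_{|s|\le(1+T)a}\|\rho_0(\cdot+s\mathbf e_1)-\rho_0\|_1$, which tends to zero. Computing this mean value by a change of variables, we obtain
\begin{equation}\label{eq:twoscale}
\int\chi(y_1/a)\rho_n(y,T)\dd y=\frac1{1+T}\int_0^1\chi(\theta)\big(1+T\mu_\lambda'(\theta)\big)\dd\theta+o(1).
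\end{equation}

We first take $\chi(\theta)=\cos(2\pi\theta)$. With $w:=e^{-2\pi^2/\lambda}$, Poisson's summation formula and Jacobi's triple product identity give
$$
\Theta(\theta)=\sqrt{\frac{2\pi}\lambda}\sum_{j\in\Z}w^{j^2}e^{2\pi\mathrm ij\theta}=\sqrt{\frac{2\pi}\lambda}\prod_{j\ge1}(1-w^{2j})\,\big|1+w^{2j-1}e^{2\pi\mathrm i\theta}\big|^2 .
$$
Since $\int_0^1\cos(2\pi\theta)\log|1+ce^{2\pi\mathrm i\theta}|^2\dd\theta=c$ for $0\le c<1$, we get
$$
\int_0^1\cos(2\pi\theta)\log\Theta(\theta)\dd\theta=\frac w{1-w^2}=\frac1{2\sinh(2\pi^2/\lambda)}.
$$
We have $\mu_\lambda'=1+\lambda^{-1}(\log\Theta)''$. After two integrations by parts, \eqref{eq:twoscale} becomes
$$
\int\cos(2\pi y_1/a)\rho_n(y,T)\dd y=-\frac T{1+T}\,\frac{2\pi^2/\lambda}{\sinh(2\pi^2/\lambda)}+o(1).
$$
The same integral with $\rho$ in place of $\rho_n$ tends to zero by the Riemann-Lebesgue lemma. This proves the lower bound.

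Suppose now that $\lambda_\infty=\infty$. Then $\mu_\lambda\to0$ on $[0,\frac12)$ and $\mu_\lambda\to1$ on $(\frac12,1]$, so the probability measures $\mu'_\lambda(\theta)\dd\theta$ on $[0,1]$ converge to the Dirac mass at $\frac12$. Given $\eta>0$, choose $\chi\ge0$ with $\chi(\frac12)=1$ and supported within distance $\eta$ of $\frac12+\Z$. The set $\{|y|\le R_0+1\,:\,\chi(y_1/a)\ne0\}$ has Lebesgue measure at most $C\eta$. By \eqref{eq:twoscale} and Theorem \ref{thm:HS}, its mass for $\rho_n(\cdot,T)$ is at least $T/(1+T)-o(1)$. H\"older's inequality yields
$$
\liminf_{n\to\infty}\|\rho_n(\cdot,T)\|_r\ge\frac T{1+T}\,(C\eta)^{1/r-1},
$$
and we let $\eta\to0$.
\end{proof}

\begin{corollary}\label{cor:iff}
Fix $d$, $T$ and a sequence of parameters satisfying {\bf(H2)}. Call admissible the data that satisfy {\bf(H1)}, {\bf(H3)} and {\bf(H4)}.\smallskip\\
{\rm(i)} The discrete densities are uniformly bounded, for all admissible data with $\rho_0\in L^\infty$ and all choices of solutions to \eqref{eq:finite}, if and only if $\Delta x_n^2=O(\epsilon_n\Delta t_n)$.\smallskip\\
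{\rm(ii)} The convergence \eqref{eq:strong} with $r=1$ holds, for all admissible data, all choices of solutions to \eqref{eq:finite} and all narrowly convergent subsequences, if and only if $\Delta x_n^2=o(\epsilon_n\Delta t_n)$.
\end{corollary}

\begin{proof}
The conditions are sufficient by Proposition \ref{prop:bound} and Theorem \ref{thm:main}. If one of them fails, we apply Theorem \ref{thm:sharp}, with a bounded $\rho_0$, to a subsequence along which $\lambda_n\to\infty$ in case (i), or $\lambda_n\to\lambda_\infty\in(0,\infty]$ in case (ii).
\end{proof}

\subsection{The conditions on the data}

The next result shows that bounds on the second derivatives of the couplings do not suffice for strong convergence, so that {\bf(H4)} cannot be omitted.

\begin{proposition}
Let $d=1$, $\ell(\alpha)=\alpha^2/2$, $f=0$ and $\rho_0\in C_c(\R)$. There exists $g$, satisfying {\bf(H1)} and {\bf(H3)}, with the following property. Whenever {\bf(H2)} holds and $\lambda_n\to0$, one can choose solutions to \eqref{eq:finite} such that $d_1(M_n(T),m_0)\to0$ and $\|\rho_n(\cdot,T)-\rho_0\|_1\to1/\pi$.
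\end{proposition}

\begin{proof}
For the terminal cost $g_j(y):=\cos(jy)/(2Tj^2)$, the player starting from $x$ ends at the unique $y$ such that $x=y-\sin(jy)/(2j)$. The terminal distribution $m^j$ has the density
$$
\rho^j(y)=\rho_0\Big(y-\frac{\sin(jy)}{2j}\Big)\Big(1-\frac{\cos(jy)}2\Big).
$$
Thus $d_1(m^j,m_0)\to0$ and $\|\rho^j-\rho_0\|_1\to1/\pi$ as $j\to\infty$. We restrict $j$ to an infinite set for which the measures $m^j$ are the centers of pairwise disjoint balls of $\mes_1(\R)$. Let $\chi_j:\mes_1(\R)\to[0,1]$ be Lipschitz, equal to one near $m^j$ and equal to zero outside the corresponding ball. We define
$$
g(y,\mu):=\sum_j\chi_j(\mu)g_j(y).
$$
The series converges uniformly and has at most one nonzero term for each $\mu$, so {\bf(H1)} and {\bf(H3)} hold.

Let $(U_n^j,M_n^j)$ be the solution to \eqref{eq:finite} with terminal cost $g_j$, and let $\rho_n^j$ be its density. For fixed $j$, Theorems \ref{thm:HS} and \ref{thm:main} give $d_1(M_n^j(T),m^j)\to0$ and $\|\rho_n^j(\cdot,T)-\rho^j\|_1\to0$ as $n\to\infty$. In particular, for $n$ large we have $g(\cdot,M^j_n(T))=g_j$, and $(U_n^j,M_n^j)$ also solves \eqref{eq:finite} with terminal cost $g$. It suffices to let $j=j(n)$ tend to infinity slowly enough.
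\end{proof}

\begin{remark}
Without {\bf(H3)}{\rm(i)} or {\bf(H3)}{\rm(ii)}, the measure $m(T)$ may have a singular part, and then it is not the limit in total variation of any sequence of densities. Take $d=1$, $f=0$ and $m_0$ uniform on $[0,1+T]$. If $\ell(\alpha)=(|\alpha|-1)_+^4$ and $g$ is as in \eqref{eq:example}, all the players starting in $[0,T]$ end at the origin. Suppose instead that $\ell(\alpha)=\alpha^2/2$ and that $g'\in C_c(\R)$ is nonnegative, vanishes on $(-\infty,0]$, equals the Cantor function on $[0,1]$ and equals $1$ on $[1,1+T]$. Then the endpoint $y$ solves $y+Tg'(y)=x$, and a fraction $T/(1+T)$ of the players ends in the Cantor set.
\end{remark}

\end{document}
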